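\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Han}{\mathbb{H}}
\newcommand{\CED}{\mathit{CED}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\vc}{v_{corr}}
\newcommand{\vh}{v_{h}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Stackelberg Guarantee\\ Against Several No-Regret Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer plays a finite game repeatedly against several learning algorithms. How much can the optimizer secure, and how much mathematics is needed to see it? D'Andrea answered the first question: against learners with no internal regret, the optimizer can secure the correlated pessimistic Stackelberg value per round, up to any $\epsilon>0$. This note is about the second.

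The original proof follows the random empirical distribution of play, using a strong law of large numbers and a projection onto the set of correlated equilibria. We follow its expectation instead. The expected payoff and the expected regrets are exact linear functions of this one deterministic vector, and the theorem reduces to the fact that a positive continuous function on a compact set is bounded away from zero. The proof takes two paragraphs and does not assume that a Stackelberg equilibrium exists. We also obtain D'Andrea's two companion theorems, on external regret and on almost sure payoffs.
\end{abstract}

\section{Introduction}

A finite game is played over and over by one optimizer and $n-1$ learners. Of the learners, the optimizer knows the payoffs and the fact that their regret vanishes. What does this knowledge guarantee? With one learner and no very weakly dominated action, Deng, Schneider and Sivan \cite{DSS} showed that it guarantees the Stackelberg value. D'Andrea \cite{DA} showed that this fails with two learners, and found a benchmark that works. The optimizer commits to a mixed action $\alpha$, and the learners answer with the correlated equilibrium of the remaining game that is worst for the optimizer. The best payoff obtainable in this way is the correlated pessimistic Stackelberg value $\vc$. The main result of that paper \cite[Theorem 4.3]{DA} is that, against No-Internal Regret learners, the optimizer can obtain an expected total of $(\vc-\epsilon)M$ in $M$ rounds, for all large $M$.

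The proof in \cite{DA} works along each path of play. On a path, regret against the optimizer's realized actions differs from regret against $\alpha$. Each regret is therefore split into three sums, two of which are controlled by a strong law of large numbers for uncorrelated variables. It follows that the empirical distribution approaches the set of correlated equilibria almost surely, and then in mean. Finally this distribution is projected onto the set, and the effect of the projection on the payoff is estimated.

We give a simpler proof. If expectations are taken at the start, the two regrets are equal, so there are no error terms and no law of large numbers is needed. Nor do we need to find an equilibrium near the play. It is enough to observe that every distribution that pays the optimizer too little leaves some learner with a regret of at least a fixed $\delta>0$. The proof uses compactness, independence of simultaneous moves and bounded convergence, once each. All three already occur in the original proof (the first implicitly), so no new tool replaces the steps that we remove. The same argument gives the theorem for external regret \cite[Theorem 4.6]{DA}. A law of large numbers enters only in the almost sure version \cite[Theorem 4.7]{DA}, where we prove the case that we use.

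\paragraph{Other related work}
External regret goes back to Hannan \cite{Hannan} and correlated equilibrium to Aumann \cite{Aumann}. The link between internal regret and correlated equilibrium is due to Foster and Vohra \cite{FV} and to Hart and Mas-Colell \cite{HM}. Greenwald and Jafari \cite{GJ} treat the different kinds of regret together through families of deviations, as we do.

We know of no proof of D'Andrea's theorem other than the original, but both halves of ours have precedents with a single learner. The proof of \cite[Theorem 4]{DSS} arranges that every unwanted action costs the learner a fixed amount; our $\delta$ does the same for unwanted joint distributions. Lin and Chen \cite[Lemma 3.2]{LC} express the expected regret and payoff under a constant strategy through the learner's average mixed action; our identity \eqref{identity} is the form this takes for several learners. Brown, Schneider and Vodrahalli \cite[Propositions 1 and 2]{BSV} also bound payoffs through time-averaged play in two-player games. With several learners, Collina, Fullerton, Liu and Weinberg \cite{CFLW} use the expected empirical distribution to study the opposite question, namely how the learners can limit the optimizer's payoff. Our contribution is only to show that these simple ideas suffice for the whole theorem.

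\section{Model}

\subsection{Games and Equilibria}

We use the model of \cite{DA}. The game $G$ has $n\geq 2$ players. Player $i$ has a finite action set $A_i$ and a utility $u_i:A\to\R$, where $A=\prod_i A_i$. Player $n$ is the optimizer and the others are the learners. We write $\Delta(S)$ for the set of probability distributions on a finite set $S$, and the index $-i$ omits coordinate $i$. For $f:A\to\R$, $\Phi\in\Delta(A_{-n})$ and $y\in\Delta(A_n)$, put
\[
f(\Phi,y)=\sum_{a\in A}\Phi(a_{-n})\,y(a_n)\,f(a).
\]
The game among the learners with utilities $u_i(\cdot,y)$ is denoted by $G_y$.

For a learner $i$ and $b,c\in A_i$, the gain from always playing $c$, and the gain from playing $c$ in place of $b$, are the functions
\[
r_{i,c}(a)=u_i(c,a_{-i})-u_i(a),
\qquad
r_{i,b,c}(a)=\mathbf{1}_{\{a_i=b\}}\,r_{i,c}(a).
\]
Let $\Ext_i=\{r_{i,c}:c\in A_i\}$ and $\Int_i=\{r_{i,b,c}:b,c\in A_i\}$. Their unions over all learners are the finite families $\Ext$ and $\Int$.

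\begin{definition}
The set of {\sl correlated equilibrium distributions} of $G_y$ and the {\sl Hannan set} of $G_y$ are
\begin{align*}
\CED(G_y)&=\{\Phi\in\Delta(A_{-n}):\ r(\Phi,y)\leq 0\ \text{ for all } r\in\Int\},\\
\Han(G_y)&=\{\Phi\in\Delta(A_{-n}):\ r(\Phi,y)\leq 0\ \text{ for all } r\in\Ext\}.
\end{align*}
\end{definition}

Both sets are compact, and they are nonempty because they contain the Nash equilibria of $G_y$.

\subsection{No-Regret}

In the repeated game, a strategy $\sigma_i$ assigns an element of $\Delta(A_i)$ to each finite history of action profiles. Given the history, the players draw their actions independently, which produces the profile $a^t\in A$ of round $t$. A strategy profile $\sigma$ thus defines a probability $\Prob_\sigma$ on plays, with expectation $\E_\sigma$. The time average of $f:A\to\R$ and the learners' empirical distribution $Z_M\in\Delta(A_{-n})$ are
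\[
\overline f_M=\frac1M\sum_{t=1}^M f(a^t),
\qquad
Z_M(a_{-n})=\frac1M\sum_{t=1}^M\mathbf{1}_{\{a^t_{-n}=a_{-n}\}}.
\]
We write $x_+=\max\{x,0\}$.

\begin{definition}\label{regret}
A strategy $\sigma_i$ of learner $i$ has {\sl No-Internal Regret} if, whatever the strategies $\sigma_{-i}$ of the others, $(\overline r_M)_+\to0$ holds $\Prob_\sigma$-almost surely for each $r\in\Int_i$. It has {\sl No-Regret} if this holds for each $r\in\Ext_i$.
\end{definition}

Since the families are finite, these definitions are equivalent to those of \cite{DA}, which take the maximum over deviations before the limit.

\section{Preliminary Results}

Two points about the statement of the theorem are worth settling first; the proofs do not depend on this section. The first is that \cite{DA} defines the Stackelberg values as maxima over the optimizer's mixed actions. It is well known that pessimistic values need not be attained (see for instance \cite{CGM}), and these values are no exception.

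\begin{counterexample}\label{noattain}
Let $n=2$. The learner chooses a row, the optimizer chooses a column, and $(u_1,u_2)$ is given by
\[
\bordermatrix{
 & L & R \cr
T & (0,1) & (1,0) \cr
B & (0,0) & (0,0)
}.
\]
If $y(R)>0$, then $\CED(G_y)$ and $\Han(G_y)$ contain only $T$, and the optimizer gets $1-y(R)$. If $y(R)=0$, they also contain $B$, and the optimizer's worst payoff is $0$. So the worst payoff has supremum $1$ over $y$, and no maximum.
\end{counterexample}

We shall therefore use suprema. The second point is the meaning of ``for $M$ large enough''.

\begin{remark}
Here, as in the proof in \cite{DA}, the threshold for $M$ depends on the learners' strategies. This cannot be avoided. In Counterexample \ref{noattain}, a learner who plays $B$ for $M$ rounds and $T$ afterwards has No-Internal Regret, and holds the optimizer to $0$ until round $M$.
\end{remark}

\section{Main Result}

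\begin{definition}
The {\sl correlated} and the {\sl Hannan pessimistic Stackelberg values} of $G$ are
\[
\vc=\sup_{y\in\Delta(A_n)}\ \min_{\Phi\in\CED(G_y)}u_n(\Phi,y),
\qquad
\vh=\sup_{y\in\Delta(A_n)}\ \min_{\Phi\in\Han(G_y)}u_n(\Phi,y).
\]
\end{definition}

These are the values of \cite{DA} whenever the latter are defined, that is, whenever the suprema are attained.

\begin{theorem}[{D'Andrea \cite[Theorem 4.3]{DA}}]\label{main}
For each $\epsilon>0$ there is $\alpha\in\Delta(A_n)$ with the following property. If the optimizer plays $\alpha$ in every round and the learners use any No-Internal Regret strategies, then for $M$ large enough
\[
\E_\sigma\left[\sum_{t=1}^M u_n(a^t)\right]\geq(\vc-\epsilon)M.
\]
\end{theorem}

\begin{proof}
Choose $\alpha$ such that $u_n(\Phi,\alpha)>\vc-\epsilon$ for all $\Phi\in\CED(G_\alpha)$. The compact set $\{\Phi\in\Delta(A_{-n}):u_n(\Phi,\alpha)\leq\vc-\epsilon\}$ is then disjoint from $\CED(G_\alpha)$. On this set the continuous function $\max_{r\in\Int}r(\cdot,\alpha)$ is therefore positive, and hence at least some $\delta>0$. In other words, for every $\Phi\in\Delta(A_{-n})$,
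\begin{equation}\label{gap}
r(\Phi,\alpha)<\delta\ \text{ for all } r\in\Int
\quad\Longrightarrow\quad
u_n(\Phi,\alpha)>\vc-\epsilon.
\end{equation}

Let $\Phi_M=\E_\sigma[Z_M]\in\Delta(A_{-n})$. The optimizer plays $\alpha$ after every history, so $a_n^t$ has law $\alpha$ and is independent of $a^t_{-n}$. Thus, for every $f:A\to\R$,
\begin{equation}\label{identity}
\E_\sigma\big[\,\overline f_M\big]
=\frac1M\sum_{t=1}^M\sum_{a\in A}\Prob_\sigma(a^t_{-n}=a_{-n})\,\alpha(a_n)\,f(a)
=f(\Phi_M,\alpha).
\end{equation}
For each of the finitely many $r\in\Int$ this gives $r(\Phi_M,\alpha)\leq\E_\sigma[(\overline r_M)_+]$, and the right side tends to $0$ by Definition \ref{regret} and bounded convergence. So for $M$ large enough \eqref{gap} applies to $\Phi_M$ and yields $u_n(\Phi_M,\alpha)>\vc-\epsilon$. By \eqref{identity} with $f=u_n$, this is the claim.
\end{proof}

\begin{remark}
Both $\alpha$ and $\delta$ depend only on $G$ and $\epsilon$. The proof therefore gives the bound at any single horizon $M$, against any learners whose expected regrets satisfy $\E_\sigma[\overline r_M]<\delta$ for all $r\in\Int$. In particular it covers algorithms that are tuned to the horizon, or whose regret is small only in expectation.
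\end{remark}

The form of the functions in $\Int$ played no role, so external regret needs no further argument.

\begin{theorem}[{D'Andrea \cite[Theorem 4.6]{DA}}]\label{hannan}
Theorem \ref{main} remains true with No-Regret in place of No-Internal Regret and $\vh$ in place of $\vc$.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{main}, replace $\Int$, $\CED$ and $\vc$ by $\Ext$, $\Han$ and $\vh$.
\end{proof}

We end with realized payoffs. For these we apply \eqref{gap} to $Z_M$ itself, which requires a pathwise substitute for \eqref{identity}. That substitute is \cite[Corollary 4.5]{DA}. To keep the note self-contained we prove it below, by Rajchman's classical argument along the squares (see \cite[Section 5.1]{Chung}).

\begin{theorem}[{D'Andrea \cite[Theorem 4.7]{DA}}]\label{as}
Let the optimizer play in every round a mixed action $\alpha$ that attains $\vc$. If the learners use No-Internal Regret strategies, then
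\[
\sum_{t=1}^M u_n(a^t)\geq M\vc-o(M)\qquad\Prob_\sigma\text{-almost surely}.
\]
The same holds for No-Regret learners with $\vh$ in place of $\vc$.
\end{theorem}

\begin{proof}
Fix $f:A\to\R$. Put $X_t=f(a^t)-f(a^t_{-n},\alpha)$ and $S_M=X_1+\dots+X_M$. Each $X_t$ is bounded in absolute value by $C=2\max|f|$ and has mean zero given $a^1,\dots,a^{t-1}$. Hence $\E_\sigma[X_sX_t]=0$ for $s<t$, so $\E_\sigma[S_M^2]\leq C^2M$ and
\[
\E_\sigma\left[\sum_{k\geq1}\left(\frac{S_{k^2}}{k^2}\right)^2\right]\leq\sum_{k\geq1}\frac{C^2}{k^2}<\infty.
\]
It follows that $S_{k^2}/k^2\to0$ almost surely. Since $|S_M-S_{k^2}|\leq 2kC$ for $k^2\leq M<(k+1)^2$, we get
\begin{equation}\label{pathwise}
\overline f_M-f(Z_M,\alpha)=\frac{S_M}{M}\longrightarrow0\qquad\text{almost surely}.
\end{equation}

Almost every play satisfies \eqref{pathwise} for all $f\in\Int\cup\{u_n\}$, as well as $(\overline r_M)_+\to0$ for all $r\in\Int$. Fix such a play and any $\epsilon>0$. As $\alpha$ attains $\vc$, it is a valid choice in the proof of Theorem \ref{main}, so \eqref{gap} holds for some $\delta>0$. For large $M$ we have $r(Z_M,\alpha)=\overline r_M+o(1)<\delta$ for all $r\in\Int$, and therefore $u_n(Z_M,\alpha)>\vc-\epsilon$. By \eqref{pathwise} with $f=u_n$,
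\begin{equation}\label{liminf}
\liminf_{M\to\infty}\frac1M\sum_{t=1}^M u_n(a^t)\geq\vc-\epsilon.
\end{equation}
Since $\epsilon$ is arbitrary, the claim follows. For No-Regret learners, make the replacements used for Theorem \ref{hannan}.
\end{proof}

\begin{remark}
The existence of $\alpha$ in Theorem \ref{as} is not an extra hypothesis relative to \cite{DA}, where it is part of the definition of the value. If the supremum is not attained, the same proof still gives \eqref{liminf} almost surely for each $\epsilon>0$, with the $\alpha$ chosen for that $\epsilon$ in the proof of Theorem \ref{main}.
\end{remark}

\end{document}
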